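\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\col}{col}
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}

\title{Distributed event-triggered aggregative optimization:\\
a short proof of exponential convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai, Xiao, Wei and Wang proposed an event-triggered algorithm for aggregative optimization, and stated that it converges exponentially, without strong convexity and without Zeno behavior. This paper derives these conclusions from one energy inequality, with no singular perturbation theorem and no spectral restriction on the triggering thresholds. The original statement specifies neither the regularity of the local functions nor the admissible initial states, and examples show that it is false unless both are addressed. We prove it locally for locally Lipschitz gradients, which is less regularity than the original argument uses. The same proof covers all initial states when the inputs of the estimator are globally Lipschitz, as they are in price-based energy management.
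\end{abstract}

\section{Introduction}

When $N$ energy resources sell power at a price that falls with their mean output $\sigma(x)=(1/N)\sum_jx_j$, the cost of each depends on the decisions of all. In the model of \cite{Cai}, cooperating resources solve
\begin{equation}\label{ex}
\min_{x\in\mathbb R^N}\sum_{i=1}^Nf_i(x_i,\sigma(x)),\qquad
f_i(x_i,s)=a_ix_i^2+b_ix_i+d_i-(200-0.1Ns)x_i .
\end{equation}
This is an aggregative optimization problem in the sense of \cite{Li}. For such problems, Cai, Xiao, Wei and Wang \cite{Cai} couple a gradient flow to a fast proportional-integral consensus estimator \cite{Freeman}, whose broadcasts are triggered by decaying thresholds \cite{Seyboth}. Their main result \cite[Theorem 5]{Cai} asserts that the decisions and the estimates converge exponentially and that there is no Zeno behavior, that is, only finitely many events occur in any bounded time interval.

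The argument in \cite{Cai} studies a boundary-layer system and a reduced system. It treats the first by an orthogonal reduction and a cited matrix lemma, and the second by a lemma whose proof is omitted. The two are then joined by \cite[Theorem 11.4]{Khalil}. That theorem rests on converse Lyapunov theorems. It is a local result for smooth differential equations, so it does not directly cover sampled signals.

Direct Lyapunov proofs are known for related systems. Composite Lyapunov functions are classical \cite{Saberi}, and \cite{Hauswirth} adds the cost to a Lyapunov function of the fast dynamics, as we do. The closest analyses for aggregative problems are \cite{Carnevale} and its event-triggered extension \cite{Pichierri}. They prove asymptotic convergence for nonlinear agents and nonconvex costs, with a different estimator and globally Lipschitz gradients; \cite{Carnevale} also notes exponential stability under strong convexity. The proof in \cite{Carnevale} projects out the consensus direction and controls the cross terms by two matrix definiteness tests. This paper makes three contributions.

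(i) The theorem is proved by adding three scalar inequalities. Squaring the bound on the gradient error $\dot x+\nabla f(x)$ yields the dissipation $\|\nabla f\|^2+\|\dot x\|^2$ familiar from gradient flow theory \cite{AGS}. The first term gives the rate, and the second pays for the motion of the signals being estimated. The estimator is written in terms of its residual, so no direction has to be projected out. Only basic facts about differential equations and convex functions are used.

(ii) The thresholds may decay at any positive rates. The bound on the time-scale parameter depends only on the graph and on one Lipschitz constant.

(iii) The hypotheses that \cite{Cai} leaves unstated are made explicit, and counterexamples show that they cannot be omitted.

Section~\ref{sec2} sets up the problem, and Section~\ref{sec3} contains the theorem and its proof. The application and the counterexamples are in Section~\ref{sec4}, and Section~\ref{sec5} concludes.

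Notations: $\|\cdot\|$ is the Euclidean or spectral norm, $\col$ stacks vectors, $1_N$ is the all-ones vector, and $\otimes$ is the Kronecker product. The partial gradients of $f_i(x_i,s)$ are $\nabla_1f_i$ and $\nabla_2f_i$, and $\nabla\phi_i$ is the transposed Jacobian of $\phi_i$. Relations involving time derivatives hold almost everywhere.

\section{Problem formulation}\label{sec2}

Agents $1,\dots,N$ are the vertices of a connected undirected graph. Agent $i$ has a neighbor set $\mathcal N_i$, a decision $x_i\in\mathbb R^{n_i}$, and private functions $f_i:\mathbb R^{n_i}\times\mathbb R^m\to\mathbb R$ and $\phi_i:\mathbb R^{n_i}\to\mathbb R^m$. The agents seek a minimizer $x^*$ of
\[
f(x)=\sum_{i=1}^Nf_i(x_i,\sigma(x)),\qquad \sigma(x)=\frac1N\sum_{i=1}^N\phi_i(x_i).
\]

\begin{assum}\label{a1}
$f$ is convex and of class $C^1$.
\end{assum}

\begin{assum}\label{a2}
$\nabla f$ is locally Lipschitz, with constant $l>0$ near $x^*$. For some $\kappa>0$, the bound $\|x-x^*\|^2\le\kappa\|\nabla f(x)\|^2$ holds near $x^*$.
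\end{assum}

\begin{assum}\label{a3}
Each $f_i$ and each $\phi_i$ has a locally Lipschitz derivative.
\end{assum}

The first two assumptions are those of \cite{Cai}. The third makes the algorithm well posed. It is used tacitly in \cite{Cai}, since \cite[Theorem 11.4]{Khalil} requires right-hand sides with bounded derivatives up to order two. By the chain rule, the $i$th block of $\nabla f(x)$ is
\begin{equation}\label{grad}
\nabla_1f_i(x_i,\sigma(x))+\nabla\phi_i(x_i)\,\frac1N\sum_{j=1}^N\nabla_2f_j(x_j,\sigma(x)).
\end{equation}
Put $g=f-f(x^*)$. The following implications are standard (see, e.g., \cite{Karimi}); the proof is included for completeness.

\begin{lem}\label{l1}
Under Assumptions \ref{a1}--\ref{a2}, for each $v>0$ there is $M>0$ such that
\[
\|x-x^*\|^2\le Mg(x)\quad\text{and}\quad g(x)\le M\|\nabla f(x)\|^2\qquad\text{whenever }g(x)\le v .
\]
\end{lem}

\textbf{Proof.} On a small ball $\|x-x^*\|\le R$, the Lipschitz bound gives $0\le g(x-\nabla f(x)/l)\le g(x)-\|\nabla f(x)\|^2/(2l)$. Hence $\|x-x^*\|^2\le2l\kappa g(x)$ there. By convexity, $g(x)/\|x-x^*\|$ is nondecreasing along rays from $x^*$, so $\|x-x^*\|\le2l\kappa g(x)/R$ outside the ball. This proves the first bound with $M=\max\{2l\kappa,(2l\kappa/R)^2v\}$. Convexity also gives $g^2\le\|\nabla f\|^2\|x-x^*\|^2\le Mg\|\nabla f\|^2$, which proves the second. \hfill$\blacksquare$

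\section{Main Results}\label{sec3}

In the algorithm of \cite{Cai}, agent $i$ keeps an estimate $\eta_i=\col(\eta_{i1},\eta_{i2})\in\mathbb R^{2m}$ and an integrator state $w_i\in\mathbb R^{2m}$. With $\Theta_i(x_i,s)=\col(\phi_i(x_i),\nabla_2f_i(x_i,s))$ and $\delta>0$, it runs
\begin{align}
\dot x_i&=-\nabla_1f_i(x_i,\eta_{i1})-\nabla\phi_i(x_i)\eta_{i2},\label{alg}\\
\delta\dot\eta_i&=-\eta_i-\sum_{j\in\mathcal N_i}(\hat\eta_i-\hat\eta_j+\hat w_i-\hat w_j)+\Theta_i(x_i,\eta_{i1}),\qquad
\delta\dot w_i=\sum_{j\in\mathcal N_i}(\hat\eta_i-\hat\eta_j).\label{est}
\end{align}
A hat marks the value last broadcast. Agent $i$ broadcasts at time $0$, and again whenever its error $e_i=\col(\hat\eta_i-\eta_i,\hat w_i-w_i)$ reaches the threshold
\begin{equation}\label{tc}
\|e_i(t)\|=\beta_{i1}e^{-\beta_{i2}t},\qquad \beta_{i1},\beta_{i2}>0 .
\end{equation}
Solving from event to event defines the solution on a maximal interval $[0,T)$, each compact subinterval of which contains finitely many events. Thus $T=\infty$ excludes both finite escape and Zeno behavior. On $[0,T)$, the vector $E=\col(e_1,\dots,e_N)$ satisfies
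\begin{equation}\label{E}
\|E\|^2\le Be^{-2\beta t},\qquad B=\textstyle\sum_i\beta_{i1}^2,\quad\beta=\min_i\beta_{i2}.
\end{equation}

Let $L$ be the Kronecker product of the graph Laplacian with $I_m$. The averaging matrix $J=(1_N1_N^T/N)\otimes I_m$ is the orthogonal projection onto $\ker L$. For $k=1,2$, let the superscript $(k)$ stack the $k$th $m$-dimensional blocks of all agents. Then \eqref{est} reads
\begin{equation}\label{cf}
\delta\dot\eta^{(k)}=-\eta^{(k)}-L\hat\eta^{(k)}-L\hat w^{(k)}+\Theta^{(k)},\qquad
\delta\dot w^{(k)}=L\hat\eta^{(k)}.
\end{equation}
Let $\theta_k(x)$ be $\Theta^{(k)}$ with every $\eta_{i1}$ replaced by $\sigma(x)$. Define the estimation error and the residual by
\[
p_k=\eta^{(k)}-J\theta_k(x),\qquad q_k=Lw^{(k)}-(I-J)\theta_k(x),
\]
and put $y_k=\col(p_k,q_k)$ and $y=\col(y_1,y_2)$. In particular, the blocks of $p_1$ are $\eta_{i1}-\sigma(x)$. The set of states
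\[
\mathcal E=\{(x,\eta,w):x=x^*,\ y=0\}
\]
is nonempty, because $L$ and $I-J$ have the same range. By \eqref{grad}, \eqref{alg} and \eqref{cf}, a solution starting in $\mathcal E$ is constant.

Two cases are treated together. In the \emph{global case}, the maps $\Theta_i$ are globally Lipschitz with a common constant $K$, and $D$ denotes the whole state space. In the \emph{local case}, nothing is assumed beyond Assumptions \ref{a1}--\ref{a3}, and $D$ is the set of states with $\|x-x^*\|<1$ and $\|y\|<1$. The points $(x_i,\eta_{i1})$ and $(x_i,\sigma(x))$ then lie in a fixed product of two open balls, and $K$ is a common Lipschitz constant of the $\Theta_i$ on these products.

\begin{lem}\label{l2}
There are a positive definite matrix $P$ and a constant $c>0$, depending only on $K$ and the graph, such that, with $W_k=y_k^TPy_k$ and $\rho=\delta^2\|\dot x\|^2+\|E\|^2$,
\begin{subequations}
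\begin{align}
2\dot g&\le-\|\nabla f\|^2-\|\dot x\|^2+c\|y_1\|^2+c\|y_2\|^2,\label{ia}\\
\delta\dot W_2&\le-\|y_2\|^2+c\|y_1\|^2+c\rho,\label{ib}\\
\delta\dot W_1&\le-\|y_1\|^2+c\rho\label{ic}
\end{align}
\end{subequations}
as long as the solution is in $D$.
\end{lem}

\textbf{Proof.} \emph{Decisions:} We have $\|\nabla\phi_i\|\le K$. The function
\[
f_i(\cdot,s)-f_i(\cdot,s')=\int_0^1\nabla_2f_i(\cdot,s'+\tau(s-s'))^T(s-s')\,d\tau
\]
is $K\|s-s'\|$-Lipschitz, so $\nabla_1f_i$ is $K$-Lipschitz in $s$. Adding \eqref{grad} to \eqref{alg} therefore gives $\|\dot x+\nabla f\|\le K(\|p_1\|+\|p_2\|)$. Since $\dot g=\nabla f^T\dot x$, squaring this bound proves \eqref{ia} for any $c\ge2K^2$.

\emph{Estimator:} We have $L\eta^{(k)}=Lp_k$, $\eta^{(k)}+Lw^{(k)}-\theta_k=p_k+q_k$ and $Jq_k=0$. Hence \eqref{cf} gives $\delta\dot y_k=Ay_k+r_k$, where
\[
A=\begin{bmatrix}-I-L&-I\\L^2&-J\end{bmatrix},\qquad
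r_k=\begin{bmatrix}\Theta^{(k)}-\theta_k-L(\hat\eta-\eta+\hat w-w)^{(k)}-\delta J\dot\theta_k\\
L^2(\hat\eta-\eta)^{(k)}-\delta(I-J)\dot\theta_k\end{bmatrix}.
\]
In an orthonormal eigenbasis of $L$, the matrix $A$ splits into blocks
$\bigl[\begin{smallmatrix}-1&-1\\0&-1\end{smallmatrix}\bigr]$ and
$\bigl[\begin{smallmatrix}-1-\mu&-1\\\mu^2&0\end{smallmatrix}\bigr]$ with $\mu>0$.
Each block has negative trace and positive determinant, so $A$ is Hurwitz. Thus $P=2\int_0^\infty e^{A^Tt}e^{At}dt$ is positive definite and solves $A^TP+PA=-2I$, and
\[
\delta\dot W_k=-2\|y_k\|^2+2y_k^TPr_k\le-\|y_k\|^2+\|Pr_k\|^2 .
\]
Now $\Theta^{(1)}=\theta_1$ and $\|\Theta^{(2)}-\theta_2\|\le K\|p_1\|$. Also $\|\dot\theta_k\|\le K(1+K)\|\dot x\|$, since $\sigma$ and the $\Theta_i$ are $K$-Lipschitz. So $\|Pr_1\|^2\le c\rho$ and $\|Pr_2\|^2\le c(\|y_1\|^2+\rho)$ for $c$ large enough, which proves \eqref{ib} and \eqref{ic}. \hfill$\blacksquare$

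\begin{thm}\label{main}
Let Assumptions \ref{a1}--\ref{a3} hold. There is $\delta^*>0$ such that, for every $\delta\in(0,\delta^*)$ and all $\beta_{i1},\beta_{i2}>0$, the solution of \eqref{alg}--\eqref{tc} exists for all $t\ge0$, has no Zeno behavior, and satisfies
\[
x_i-x_i^*\to0,\qquad \eta_i-\frac1N\sum_{j=1}^N\Theta_j(x_j,\eta_{j1})\to0\qquad(i=1,\dots,N)
\]
exponentially. This holds

\emph{(a)} for all initial states in a neighborhood of $\mathcal E$, which may depend on $\delta$ and the thresholds;

\emph{(b)} for all initial states, if the maps $\Theta_i$ are globally Lipschitz.
\end{thm}

\textbf{Proof.} 1) Energy inequality: Put $\alpha=c+1$, $\nu=c(\alpha+\alpha^2)$, $\delta^*=\nu^{-1/2}$, and
\[
V=2g+\delta(\alpha W_2+\alpha^2W_1).
\]
As $V$ does not involve the broadcast values, it is locally Lipschitz in $t$. Add \eqref{ia}, \eqref{ib} and \eqref{ic} with weights $1$, $\alpha$ and $\alpha^2$. Both $\|y_1\|^2$ and $\|y_2\|^2$ get the coefficient $-1$, and $\|\dot x\|^2$ gets $\nu\delta^2-1<0$. By \eqref{E}, while the solution is in $D$,
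\begin{equation}\label{key}
\dot V\le-\|\nabla f\|^2-\|y\|^2+\nu Be^{-2\beta t}.
\end{equation}

2) Boundedness: In case (b), \eqref{key} holds on all of $[0,T)$, so $V$ is bounded. In case (a), Lemma~\ref{l1} gives $\varepsilon>0$ with $\{V\le2\varepsilon\}\subset D$. Choose $t_0>0$ with $\int_{t_0}^\infty\nu Be^{-2\beta t}dt<\varepsilon$. Solutions starting in $\mathcal E$ have $V\equiv0$ and $E\equiv0$. By continuous dependence on the initial state, a solution starting near such a state has no event in $(0,t_0]$ and has $V<\varepsilon$ on $[0,t_0]$. After $t_0$, \eqref{key} prevents $V$ from reaching $2\varepsilon$. In both cases, then, \eqref{key} and a bound $V\le v$ hold on $[0,T)$.

3) Convergence: By Lemma~\ref{l1}, $\gamma V\le\|\nabla f\|^2+\|y\|^2$ for some $\gamma\in(0,\beta]$. So \eqref{key} gives $\frac{d}{dt}(e^{\gamma t}V)\le\nu Be^{-\beta t}$, and
\[
V(t)\le\bigl(V(0)+\nu B/\beta\bigr)e^{-\gamma t}\qquad(0\le t<T).
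\]
By Lemma~\ref{l1} and the definiteness of $P$, both $\|x-x^*\|$ and $\|y\|$ are $O(e^{-\gamma t/2})$. So is $\|\eta^{(k)}-J\Theta^{(k)}\|\le\|p_k\|+K\|p_1\|$.

It remains to show that $T=\infty$. Since $x$, $y$ and $E$ are bounded, so are $\eta^{(k)}$, $Lw^{(k)}$ and the right-hand sides of \eqref{alg} and \eqref{cf}. The state thus moves at a speed at most some constant $C$. If $T$ were finite, consecutive events of agent $i$ would be at least $\beta_{i1}e^{-\beta_{i2}T}/C$ apart. There would be finitely many events in $[0,T)$, and the state would have a limit at $T$. After any broadcasts due at $T$, the solution would continue, contradicting maximality. \hfill$\blacksquare$

\begin{rmk}
In \cite{Cai}, the rates $\beta_{i2}$ must be smaller than an eigenvalue $\lambda$ determined by the graph. Theorem~\ref{main} does not need this. Also, \cite{Cai} does not display the second argument of $\nabla_2f_i$ in $\Theta_i$. We have used $\eta_{i1}$, the value available to agent $i$. If $\sigma(x)$ is used instead, then $\Theta^{(2)}=\theta_2$ and the proof applies unchanged.
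\end{rmk}

\section{Case studies}\label{sec4}

In the energy management problem \eqref{ex} with all $a_i>0$, the function $f$ is a strongly convex quadratic and $\Theta_i=\col(x_i,0.1Nx_i)$ is linear. Theorem~\ref{main}(b) applies, so for small $\delta$ the algorithm converges from every initial state and for all thresholds.

The next three examples explain the form of Theorem~\ref{main}. Each has two adjacent agents, $n_i=m=1$, $\beta_{i1}=4$ and $\beta_{i2}=1/2$. For this graph $\lambda=1$, and in each example $f$ is a positive multiple of $\|x\|^2$. So every hypothesis printed in \cite{Cai} holds. The parameter $\delta>0$ is arbitrary, and variables not mentioned start at zero.

\emph{Example 1: smoothness alone does not give convergence from all initial states.} Take
\[
\phi_i=0,\qquad f_1(x_1,s)=\tfrac12x_1^2-\tfrac13s^2(3-2s)x_1^3,\qquad f_2(x_2,s)=\tfrac12x_2^2,
\]
with $x_1(0)=2$, $\eta^{(1)}(0)=\col(1,1)$ and $w^{(1)}(0)=\col(0,1)$. Note that $\nabla_2f_1$ vanishes at $s=0$ and at $s=1$. Until the next event, $w$ is constant, $\eta^{(2)}=0$, and
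\[
\eta_{11}=1,\qquad \eta_{21}=2e^{-t/\delta}-1,\qquad \dot x_1=x_1^2-x_1 .
\]
For $t<\ln2$ we have $\|e_i\|<2<4e^{-t/2}$, so no event occurs. Hence $x_1=2/(2-e^t)$ escapes to infinity at $t=\ln2$, however small $\delta$ is. The hypothesis in (b) therefore cannot be omitted.

\emph{Example 2: Assumption \ref{a3} cannot be omitted, even locally.} Take $\phi_i=0$ and $f_i(x_i,s)=x_i^2/2+\int_0^sh$, where $h$ is continuous and $h(s)=1/\ln(1/s)$ for $0<s\le1/2$. Start both agents at $\eta_{i1}=\varepsilon\in(0,1/2]$. The coupling terms vanish by symmetry, so $\eta_{i1}=\varepsilon e^{-t/\delta}$ and
\[
\delta\dot\eta_{i2}=u-\eta_{i2},\qquad u(t)=h(\eta_{i1}(t))=\frac1{\ln(1/\varepsilon)+t/\delta}.
\]
If the estimation error $u-\eta_{i2}$ decayed exponentially, so would $\dot\eta_{i2}$. Then $\eta_{i2}$, and hence $u$, would converge exponentially, which is false.

\emph{Example 3: inter-event times need not be bounded below on $[0,\infty)$.} Such a bound is asserted in the proof in \cite{Cai}, though not in the theorem. Take $\phi_i(x_i)=x_i$ and $f_i=x_i^2/8$. For any $\varepsilon>0$ there is a solution with $x_i=(1-\delta/4)\varepsilon e^{-t/4}$ and $\eta_{i1}=\varepsilon e^{-t/4}$. If there is no event in $(t,t+\Delta)$, then $\varepsilon(1-e^{-\Delta/4})\le4e^{-t/4}$. So the inter-event times tend to zero as $t\to\infty$.

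\section{Conclusion}\label{sec5}

Exponential convergence and the absence of Zeno behavior for the algorithm of \cite{Cai} both follow from the energy inequality \eqref{key}. The result is local for locally Lipschitz gradients and global for globally Lipschitz estimator inputs, and neither hypothesis can be dropped. It would be of interest to find the weakest growth condition on the maps $\Theta_i$ under which the global conclusion remains true.

\end{document}
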